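# Optimal Privacy-Conscious Design for Every Learning Problem under PAC Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privacy-conscious design tunes an algorithm for its utility after privatization. Sridhar, Zhu and Devadas carried this out under PAC Privacy for one hyperparameter of ridge regression and one of gradient descent. We optimize over *all* algorithms, for *every* learning problem with bounded loss, with the sharp constant.**

With $N$ records and a small mutual information budget $B$, the best achievable loss is $\rho(2NB)$, up to errors that we bound. Here $\rho$ is the value of a variational problem that involves no samples: minimize the loss of a randomized rule on populations, subject to a bound on its Fisher information. The errors do not depend on the dimension, the domain or the number of hypotheses. A dual formula certifies every lower bound on $\rho$. As an application, the optimal excess risk for selecting among $m$ models is $(1+o(1))\ln m/\sqrt{24NB}$. The optimal rule is the exponential mechanism with a *uniformly random* inverse temperature.

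## 1. Introduction

Models trained on sensitive records can reveal which records were used. PAC Privacy [1], [2] limits this risk by training on a secret random half of a data pool and bounding the mutual information between that half and the release. The bound is usually enforced by adding Gaussian noise to the output of an existing algorithm.

Sridhar, Zhu and Devadas [3] proposed choosing the algorithm with the noise in mind. Under a budget $B$, the reducible error of a privatized scalar estimator is $\mathsf{Bias}^2+(1+\frac1{2B})\mathsf{Var}$. They minimize this over the ridge penalty, and an analogous bound over the step size of gradient descent. Their goal, the best utility for a given budget, raises a broader question. *What is the best utility when the estimator, the noise and the form of the algorithm are all free?*

For related notions of leakage and stability, answers are known for particular problems and up to constant factors [4], [5]. We give one answer for all problems. Imagine a designer who knows the population $P$ exactly and draws a hypothesis from a distribution $q_P$. We charge this designer for the Fisher information of $q_P$ about a small change in the weight of a random record. Let $\rho(L)$ be the smallest worst-case loss attainable at charge $L$. We prove that the optimal PAC-private loss is essentially $\rho(2NB)$.

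If the domain were fixed and $N\to\infty$, the central limit theorem would suggest such a formula. In learning, the domain is far larger than the pool and every record may be unique, so no Gaussian approximation to the counts is available. A mechanism can also depend abruptly on individual records. We handle both issues by giving the records random weights with density proportional to $s^{-2}$. These weights smooth any rule while increasing its charge by a factor arbitrarily close to one.

**Contributions.**

1) We determine the optimal PAC-private loss of every bounded learning problem (Theorem 1). The constant is sharp as $B\to0$, uniformly over problems. The characterization holds up to constants for all $B\le1/4$ (Proposition 1).
2) We prove a dual formula, under which every lower bound on $\rho$ follows from an inequality for one hypothesis and one scalar function at a time (Theorem 2).
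3) We solve private model selection with its exact leading constant (Theorem 3).

The results are information-theoretic. We do not claim that the general mechanism is computationally efficient.

**Paper Organization.** Section 2 gives the model, and Section 3 states the characterization. Section 4 develops the reweighting. Sections 5 and 6 prove the two directions of Theorem 1. Section 7 treats model selection, Section 8 reviews related work, and Section 9 concludes.

## 2. Preliminaries on PAC Privacy

Records lie in a finite set $\mathcal Z$ and hypotheses in a finite set $\mathcal Y$. Their sizes never enter our general bounds. Let $\mathcal P$ be the simplex of distributions on $\mathcal Z$. We identify a multiset with its vector of counts, and a record $z$ with the corresponding unit vector. For a nonnegative vector $W$, we write $|W|$ for its total mass. All norms $\|\cdot\|$ are Euclidean, and information is in nats.

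**Definition 1** (Learning Problem)**.** *A learning problem with parameters $\beta,\sigma\ge0$ is a loss $e:\mathcal Y\times\mathcal P\to[0,1]$ with the following property. For every $y$ and $P$ there is $g=g_{y,P}:\mathcal Z\to[-1,1]$ with*

$$\mathbb E_Pg=e(y,P),\qquad \mathbb E_{P'}g\le e(y,P')\ \text{ for all }P',\qquad \mathbb E_Pg^2\le\beta e(y,P)+\sigma^2 .$$

The last condition always holds with $(\beta,\sigma)=(0,1)$. The excess risk of any loss $\ell(y,z)\in[0,1]$ qualifies: take $g=\ell(y,\cdot)-\ell(y^*,\cdot)$, where $y^*$ is the best comparator for $P$. Least squares against a convex comparator class containing $\mathcal Y$, with labels and predictions in $[0,1]$, qualifies with $(\beta,\sigma)=(4,0)$.

**Definition 2** (PAC-Private Mechanism)**.** *A mechanism assigns an output distribution to every finite multiset $S$. Given a pool $U$ with records $z_1,z_2,\dots$, draw independent uniform signs $\varepsilon_i$, put $S=\{z_i:\varepsilon_i=1\}$, and let $Y$ be the output on $S$. The mechanism is $B$-PAC-private if $\mathsf{MI}(\varepsilon;Y)\le B$ for every finite pool.*

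This is the Poisson sampling model of [3], and $\mathsf{MI}(\varepsilon;Y)=\mathsf{MI}(S;Y)$. We study

$$\mathsf{Opt}(N,B)=\inf_{B\text{-PAC-private mechanisms}}\ \sup_{P\in\mathcal P,\ N'\ge N}\ \mathbb E_{U\sim P^{N'}}\,e(Y,P).$$

**Remark.** *Our mechanisms see only $S$, whereas the noise level in [3] is computed from the pool. Some restriction is necessary when optimizing over all algorithms. A mechanism allowed to read the pool could ignore $S$ and publish $U$ itself, at mutual information zero. Our lower bounds concern mechanisms fixed before the pool is drawn.*

Let $Q_U$ be the law of $Y$ on the pool $U$. For $z\in U$, define

$$d(U,z)=\sum_y\frac{(Q_U(y)-Q_{U-z}(y))^2}{Q_U(y)},$$

with $0/0=0$. This is finite because $Q_{U-z}\le2Q_U$.

**Lemma 1.** *For a $B$-PAC-private mechanism and every pool $U$,*

$$\sum_zU_z\,d(U,z)=\sum_i\mathbb E\big[\mathbb E[\varepsilon_i\mid Y]^2\big]\le2B.$$

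*Proof.* Bayes' rule gives $\mathbb E[\varepsilon_i\mid Y=y]=1-Q_{U-z_i}(y)/Q_U(y)$, which proves the equality. By Pinsker's inequality, the $i$-th term is at most $2\mathsf{MI}(\varepsilon_i;Y)$. Independence of the signs gives $\sum_i\mathsf{MI}(\varepsilon_i;Y)\le\mathsf{MI}(\varepsilon;Y)$. □

**Standard tools.** Gross's inequality [6] states that a real function $f$ of uniform signs satisfies

$$\mathbb E\Big[f^2\ln\frac{f^2}{\mathbb Ef^2}\Big]\le\frac12\sum_i\mathbb E\big(f|_{\varepsilon_i=1}-f|_{\varepsilon_i=-1}\big)^2.\tag{1}$$

Let $\xi$ be a Poisson process with finite intensity $\Lambda$, and write $D_aF(\xi)=F(\xi+a)-F(\xi)$. We use three facts [7, Chapters 4, 18, 19], for integrable $f$ and bounded $F$.

- *Mecke's formula:* $\mathbb E\sum_{a\in\xi}f(a,\xi-a)=\int\mathbb Ef(a,\xi)\,\Lambda(da)$.
- *The Poincaré inequality:* $\mathsf{Var}\,F\le\int\mathbb E(D_aF)^2\,\Lambda(da)$.
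- *The perturbation formula:* the derivative of $\mathbb EF$ as the intensity moves in the direction $\Lambda'$ is $\int\mathbb ED_aF\,\Lambda'(da)$.

## 3. Designing on Populations

### 3.1. Designs and Their Energy

We represent randomized outputs by unit vectors. Each coordinate $o$ of a unit vector $\chi$ carries a label $y(o)\in\mathcal Y$, and labels may repeat. *Drawing from $\chi$* means outputting $y(o)$ with probability $\chi_o^2$.

For a scalar or vector function $\phi$ that is $C^1$ on $\mathcal P$, define its influence function and its *energy* by

$$\dot\phi(P;z)=\frac{d}{dt}\phi\big((1-t)P+tz\big)\Big|_{t=0},\qquad \mathcal E(\phi,P)=4\,\mathbb E_{z\sim P}\|\dot\phi(P;z)\|^2 .$$

**Definition 3** (Design)**.** *A design is a $C^1$ map $\chi$ from $\mathcal P$ to the unit vectors on a finite labeled set of coordinates. Its loss at $P$ is $\sum_o\chi_o(P)^2e(y(o),P)$. We let $\rho(L)$ be the infimum of the worst-case loss over designs with $\mathcal E(\chi,P)\le L$ for all $P$.*

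For $\chi=\sqrt q$, the energy is the Fisher information $\mathbb E_z\sum_y\dot q_y^2/q_y$. We will use two elementary facts about normalization:

$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2\le\frac{\|u-v\|^2}{\|u\|\|v\|},\qquad \mathcal E\Big(\frac\phi{\|\phi\|},P\Big)\le\frac{\mathcal E(\phi,P)}{\|\phi(P)\|^2}.\tag{2}$$

### 3.2. The Optimal Privatized Loss

Our additive error is

$$\mathsf{err}=\sigma\sqrt{\frac BN}+\frac{1+\beta B}N .$$

**Theorem 1.** *For every $\eta\in(0,1)$ there are $B_\eta>0$ and $C_\eta<\infty$, depending only on $\eta$, with the following property. For every learning problem, every $B\le B_\eta$ and every $N\ge C_\eta/B$,*

$$(1-\eta)\,\rho\big((2+\eta)NB\big)-C_\eta\mathsf{err}\ \le\ \mathsf{Opt}(N,B)\ \le\ (1+\eta)\,\rho\big((2-\eta)NB\big)+C_\eta\mathsf{err}.$$

For general bounded losses, $\mathsf{err}$ is smaller than the usual sampling error $N^{-1/2}$ by a factor of order $\sqrt B$. For least squares it is $O(1/N)$, while privacy costs appear at the scale $1/(NB)$. No lower bound on $N$ in terms of the problem is needed.

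**Remark.** *The formula of [3] corresponds to one family of designs, if we allow continuous outputs. Releasing $\mathcal N(f(P),s^2)$ has energy $V/s^2$, where $V=\mathbb E\dot f^2$. Energy $2NB$ then requires $s^2=(V/N)/(2B)$, and $V/N$ is the first-order variance of $f$ over half-samples.*

Our proof gives a very small $B_\eta$. The next statement covers the whole range of budgets considered in [3], at the price of constant factors.

**Proposition 1.** *There is a universal $C$ such that, for every learning problem, $B\le1/4$ and $N\ge C/B$,*

$$\tfrac35\rho(10NB)-C\,\mathsf{err}\le\mathsf{Opt}(N,B)\le2\rho(NB/C)+C\,\mathsf{err}.$$

The proof is in Appendix A.

### 3.3. Certifying Optimality

**Theorem 2.** *Let $L>0$. Then $\rho(L)\ge r$ if and only if there are finite nonnegative measures $\pi\ne0$ and $\pi'$ on $\mathcal P$ such that, for every $y\in\mathcal Y$ and every scalar $C^1$ function $\phi$,*

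$$\int\big(e(y,P)-r\big)\phi^2\,d\pi+\int\big(\mathcal E(\phi,P)-L\phi^2\big)\,d\pi'\ \ge\ 0.\tag{3}$$

The proof is in Appendix B. When $\pi'$ is a multiple of $\pi$, condition (3) bounds the lowest eigenvalue of a Schrödinger operator whose potential is the loss of $y$.

## 4. Heavy-Tailed Reweighting

### 4.1. Smoothing at Almost No Cost

Fix $R>1$ and put $\gamma=1/(\frac23+\ln R)$. Let $\nu$ be the measure with density

$$\nu(s)=\gamma s^{-1/2}\ \text{ on }(0,1],\qquad \nu(s)=\gamma s^{-2}\ \text{ on }(1,R].$$

Then $\int s\,\nu(ds)=1$. The tail $\bar\nu(t)=\nu((t,R])$ is at most $3\gamma$ for all $t$, and at most $\gamma/t$ for $t\ge1$.

A *configuration* $\omega$ is a finite multiset of atoms $(z,s)\in\mathcal Z\times[0,R]$. For $\mu\in\mathbb R_{\ge0}^{\mathcal Z}$, let $\omega_\mu$ be the Poisson process with intensity $\mu\otimes\nu$.

**Definition 4** (Regular Map)**.** *A measurable map $F$ from configurations to unit vectors is $(b,K)$-regular if there are measurable charges $c(z,s\mid\omega)\ge0$ such that, for all $\omega$ and $z$:*

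1) *$\sum_{a\in\omega}c(a\mid\omega-a)\le b$;*
2) *$s\mapsto F(\omega+(z,s))$ is $C^1$, and $s\|\partial_sF(\omega+(z,s))\|^2\le c(z,s\mid\omega)$;*
3) *$\|D_{z,0}F(\omega)\|^2\le Kc(z,t\mid\omega)$ for all $t\in[0,1]$.*

**Lemma 2.** *Let $F$ be $(b,K)$-regular. Put $A(\mu)=\mathbb EF(\omega_\mu)$ and*

$$\kappa=\Big(\sqrt{1+18\gamma}+3\sqrt{\gamma K/2}\Big)^2 .$$

*Then $A$ is smooth, and there is $C=C(R,K)$ such that for all $\mu$:*

*(a) $\sum_z\mu_z\|\partial_zA(\mu)\|^2\le\kappa b$;*

*(b) if $\mu$ has integer entries, $\sum_{z\in\mu}\mu_z\|A(\mu)-A(\mu-z)\|^2\le e^{3\gamma}\kappa b$, summing over distinct $z$;*

*(c) $1-\|A(\mu)\|^2\le\sum_z\mu_z\int\mathbb E\|D_{z,s}F(\omega_\mu)\|^2\,\nu(ds)\le Cb$.*

For fixed $K$, both $\kappa$ and $e^{3\gamma}$ tend to $1$ as $R\to\infty$.

*Proof.* Conditioning on the number of atoms at each $z$ expresses $A$ as an exponential times an everywhere convergent power series. Hence $A$ is smooth. Put $\bar c_z(\omega)=\int c(z,s\mid\omega)\,\nu(ds)$. Mecke's formula and property 1 give

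$$\sum_z\mu_z\,\mathbb E\bar c_z(\omega_\mu)\le b.\tag{4}$$

Averaging property 3 over $(0,1]$, which has $\nu$-mass $2\gamma$, gives $\|D_{z,0}F\|^2\le K\bar c_z/(2\gamma)$. Together with property 2,

$$\|D_{z,s}F\|\le\sqrt{\frac{K\bar c_z}{2\gamma}}+\int_0^s\sqrt{\frac{c(z,t\mid\omega)}t}\,dt.\tag{5}$$

Integrating against $\nu$ and applying Cauchy–Schwarz, we get

$$\int\|D_{z,s}F\|\,\nu(ds)\le\sqrt{\bar c_z}\,\Bigg(3\sqrt{\frac{\gamma K}2}+\Big(\int_0^R\frac{\bar\nu(t)^2}{t\,\nu(t)}\,dt\Big)^{1/2}\Bigg).$$

The last integral is at most $18\gamma$ on $(0,1]$, and at most $\gamma\ln R\le1$ on $(1,R]$. The right side is therefore at most $\sqrt{\kappa\bar c_z}$. By the perturbation formula and Jensen's inequality,

$$\|\partial_zA(\mu)\|^2\le\kappa\,\mathbb E\bar c_z(\omega_\mu).\tag{6}$$

With (4), this proves (a).

For (b), write $A(\mu)-A(\mu-z)=\int_0^1\partial_zA(\mu-tz)\,dt$. The process $\omega_\mu$ is the sum of $\omega_{\mu-tz}$ and an independent process that is empty with probability at least $e^{-3\gamma}$. Thus $\mathbb E\bar c_z(\omega_{\mu-tz})\le e^{3\gamma}\mathbb E\bar c_z(\omega_\mu)$. Now apply (6) and (4).

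The first inequality in (c) is the Poincaré inequality summed over coordinates, since $\|F\|=1$. For the second, note that $\int_0^Rdt/(t\nu(t))$ is finite. Cauchy–Schwarz in (5) then gives $\|D_{z,s}F\|^2\le C'\bar c_z$ with $C'=C'(R,K)$, and (4) finishes the proof. □

**Remark.** *For any weight density with $\int s\,\nu(ds)=1$, Cauchy–Schwarz shows that $\int\bar\nu^2/(t\nu)\ge1$. Equality would require $\bar\nu(t)=t\nu(t)$, that is, $\nu\propto t^{-2}$. This is why we use heavy tails.*

### 4.2. The Effect on Utility

**Lemma 3.** *Let $\xi$ be a Poisson process of pairs $(z,t)$ with finite intensity $nP\otimes\tau$. Let $v(t)\ge0$ be a weight with $\bar v=\int v\,d\tau\in(0,\infty)$, and put $V=\sum_{(z,t)\in\xi}v(t)\,z$. Draw $Y$ from a unit vector $G(\xi)$, and set*

$$\bar e=\mathbb Ee(Y,P),\qquad\Gamma=n\iint v(t)\,\mathbb E\|D_{z,t}G\|^2\,dP\,d\tau .$$

*Then, with the integrand below read as $0$ when $V=0$,*

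$$n\bar v\,\bar e\le\mathbb E\big[|V|\,e(Y,V/|V|)\big]+2\sqrt{n\bar v\,\Gamma(\beta\bar e+\sigma^2)}+\Gamma .$$

*Proof.* By Definition 1, $|V|e(Y,V/|V|)\ge\sum_{(z,t)\in\xi}v(t)g_{Y,P}(z)$. By Mecke's formula, the expectation of this sum is

$$n\iint v(t)\,\mathbb E\sum_o(G_o+D_{z,t}G_o)^2\,g_{y(o),P}(z)\,dP\,d\tau .$$

Expand the square. The term $G_o^2$ contributes $n\bar v\bar e$, and the term $(D_{z,t}G_o)^2$ contributes at least $-\Gamma$. Cauchy–Schwarz and the bound on $\mathbb E_Pg^2$ control the cross term. □

In Sections 5 and 6 we put $\zeta=\eta/100$. The letter $C$ denotes constants depending only on $\eta$, which may change from line to line. We repeatedly use this consequence of the AM–GM inequality:

$$x\le r+C\sqrt{B(\beta x+\sigma^2)/N}+C/N\quad\Longrightarrow\quad(1-\zeta)x\le r+C\,\mathsf{err}.\tag{7}$$

## 5. From Designs to Mechanisms

We prove the upper bound of Theorem 1.

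### 5.1. Construction

Let $\chi$ be a design with energy at most $L=(2-\eta)NB$ and worst-case loss $r$. Choose $R$ so that $e^{3\gamma}\kappa\le1+\zeta$ when $K=0$. Assume $NB\ge8/\zeta^3$.

We first extend $\chi$ to unnormalized weights. Take a $C^1$ function $\alpha:[0,\infty)\to[0,\pi/2]$ that equals $0$ below $(1-3\zeta)N/2$, equals $\pi/2$ above $(1-2\zeta)N/2$, and satisfies $|\alpha'|\le4/(\zeta N)$. Define

$$\hat\chi(W)=\big(\sin\alpha(|W|)\,\chi(W/|W|),\ \cos\alpha(|W|)\big),$$

where the new coordinate has an arbitrary label. This map is constant near $W=0$. Since $\langle\chi,\dot\chi\rangle=0$,

$$\sum_zW_z\|\partial_z\hat\chi(W)\|^2=|W|\alpha'^2+\frac{\sin^2\alpha}{4|W|}\,\mathcal E\Big(\chi,\frac W{|W|}\Big)\le\frac8{\zeta^2N}+\frac L{2(1-3\zeta)N}\le b,$$

where $b=(1-46\zeta)B$.

Let $W(\omega)=\sum_{(z,s)\in\omega}s\,z$ and $F(\omega)=\hat\chi(W(\omega))$. The map $F$ is $(b,0)$-regular, with charges

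$$c(z,s\mid\omega)=s\,\|\partial_z\hat\chi(W(\omega)+sz)\|^2 .$$

Let $A$ be as in Lemma 2. By part (c), we have $\|A\|^2\ge1-\zeta$ everywhere once $B_\eta$ is small enough.

**The mechanism.** On input $S$, draw $Y$ from $a(S)=A(S)/\|A(S)\|$.

### 5.2. Privacy

Fix any pool. Apply (1) to each coordinate of $a(S)$ and sum. The left sides add up to the mutual information between $\varepsilon$ and the drawn coordinate, which is at least $\mathsf{MI}(\varepsilon;Y)$. Each record lies in $S$ with probability $1/2$, independently of the others. By (2) and Lemma 2(b),

$$\mathsf{MI}(\varepsilon;Y)\le\mathbb E\sum_{i:\,\varepsilon_i=1}\|a(S)-a(S-z_i)\|^2\le\frac{(1+\zeta)b}{1-\zeta}\le B .$$

### 5.3. Utility

**Loss on the sample.** Fix $S$ of size $k\ge(1-\zeta)N/2$, and let $P_S=S/k$. The total weight $|W|$ of $\omega_S$ has mean $k$ and variance at most $Rk$. By Chebyshev's inequality, it falls below $(1-2\zeta)N/2$ with probability at most $C/N$. If $Y'$ is drawn from $F(\omega_S)$, it follows that

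$$\mathbb E\big[|W|\,e(Y',W/|W|)\big]\le rk+C .$$

Apply Lemma 3 with $v(s)=s$. Lemma 2(c) gives $\Gamma\le CB$, so (7) yields $(1-\zeta)\mathbb Ee(Y',P_S)\le r+C\,\mathsf{err}$. By Jensen's inequality, $a_o(S)^2\le\mathbb EF_o(\omega_S)^2/(1-\zeta)$. Hence

$$\mathbb E[e(Y,P_S)\mid S]\le r':=(r+C\,\mathsf{err})/(1-\zeta)^2 .$$

Now let $U\sim P^{N'}$ with $N'\ge N$. The event $|S|<(1-\zeta)N/2$ has probability at most $C/N$. Writing $g_i=g_{Y,P}(z_i)$, we obtain

$$\mathbb E\sum_{i:\,\varepsilon_i=1}g_i\le\mathbb E\big[|S|\,e(Y,P_S)\big]\le r'N'/2+C.\tag{8}$$

**Loss on the population.** We use the unselected records as a holdout, as in [8]. Put $\bar e=\mathbb Ee(Y,P)$ and $w=\beta\bar e+\sigma^2$. For any functions $h_i$ of $(U,Y)$, Lemma 1 and Cauchy–Schwarz give

$$\Big|\mathbb E\sum_i\varepsilon_ih_i\Big|\le\Big(2B\,\mathbb E\sum_ih_i^2\Big)^{1/2}.\tag{9}$$

Given $(\varepsilon,Y)$, the unselected records have law $P$. Let $M=\mathbb E\sum_ig_i^2$. Applying (9) with $h_i=g_i^2$ gives

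$$M=2\,\mathbb E\sum_{i:\,\varepsilon_i=-1}g_i^2+\mathbb E\sum_i\varepsilon_ig_i^2\le2N'w+\sqrt{2BM},$$

so $M\le4N'w+2B$. The same conditional law gives the identity

$$\frac{N'}2\bar e=\mathbb E\sum_{i:\,\varepsilon_i=1}g_i-\mathbb E\sum_i\varepsilon_ig_i+\frac12\,\mathbb E\sum_i\varepsilon_i\,e(Y,P).$$

Bound the first term by (8) and the other two by (9), noting that $\mathbb Ee(Y,P)^2\le w$. We get $\bar e\le r'+C\sqrt{Bw/N}+C/N$. By (7),

$$\bar e\le(1-\zeta)^{-3}r+C\,\mathsf{err}\le(1+\eta)r+C\,\mathsf{err}.$$

Taking the infimum over $\chi$ proves the upper bound. □

## 6. From Mechanisms to Designs

We prove the lower bound of Theorem 1. Fix a $B$-PAC-private mechanism whose expected loss is at most $r$ for every $P$ and every pool size $N'\ge N$.

Lemma 1 controls the effect of *removing* a record, but differentiating in the population requires *adding* one. We pad each record with a geometric number of extra copies, which makes the two operations nearly equivalent.

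### 6.1. Construction

Put $\theta=1-\zeta$. Given a configuration $\omega$, build a random pool $U$ as follows. Each atom $(z,s)$ independently contributes $J=J_1+J_2$ copies of $z$. Here $J_1\sim\mathrm{Poisson}(s)$, and $J_2$ is independent of it with $\Pr[J_2=k]=\zeta\theta^k$ for $k\ge0$. Define

$$F(\omega)=\sqrt{\mathbb E\,Q_U},\qquad c(z,s\mid\omega)=\frac1{4\theta}\,\mathbb E\big[J\,d(U+Jz,z)\big].$$

The square root is taken coordinatewise. In the charge, $U$ is built from $\omega$ and $J$ from the new atom, and the integrand is $0$ when $J=0$. We abbreviate $Q_j=Q_{U+jz}$ and $d_j=d(U+jz,z)$.

**Lemma 4.** *Let $K_0=2/(1-\sqrt\theta)^3$. For every fixed $U$, $z$ and $s$,*

$$\mathbb E\Big[(1+J)\big\|\sqrt{Q_J}-\sqrt{Q_0}\big\|^2\Big]\le K_0\,e^{s/\theta}\,\mathbb E[Jd_J].$$

*Proof.* We have $\|\sqrt{Q_j}-\sqrt{Q_{j-1}}\|^2\le d_j$. The triangle inequality and Cauchy–Schwarz give

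$$\big\|\sqrt{Q_k}-\sqrt{Q_0}\big\|^2\le\frac1{1-\sqrt\theta}\sum_{j=1}^k\theta^{(j-k)/2}d_j .$$

The law of $J$ satisfies $\zeta\theta^ke^{-s}\le\Pr[J=k]\le\zeta\theta^ke^{s/\theta-s}$. Also, for $j\ge1$,

$$\sum_{k\ge j}(1+k)\,\theta^k\theta^{(j-k)/2}\le\frac{2j\theta^j}{(1-\sqrt\theta)^2}.$$

After taking expectations, the coefficient of $d_j$ is therefore at most $K_0e^{s/\theta}j\Pr[J=j]$. □

**Lemma 5.** *The map $F$ is $(b,K)$-regular with $b=B/(2\theta)$ and $K=11K_0$.*

*Proof.* The charges of the atoms of $\omega$ sum to $\frac1{4\theta}\mathbb E\sum_zU_zd(U,z)$. Lemma 1 gives property 1.

For property 2, let $\Phi(s)=\mathbb EQ_J$, so that $F(\omega+(z,s))=\sqrt{\Phi(s)}$. Since $J$ has full support, each coordinate of $\Phi$ is either identically zero or everywhere positive. Hence $\sqrt\Phi$ is smooth. Moreover, $\Phi'(s)=\mathbb E[Q_{J+1}-Q_J]$.

The geometric padding gives $\Pr[J+1=k]\le\Pr[J=k]/\theta$, so $\mathbb EQ_{J+1}\le\Phi/\theta$. By Cauchy–Schwarz, in each coordinate,

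$$\Phi'^2\le\mathbb E\Big[\frac{(Q_{J+1}-Q_J)^2}{Q_{J+1}}\Big]\cdot\frac\Phi\theta .$$

Divide by $4\Phi$ and sum over coordinates to get $\|\partial_s\sqrt\Phi\|^2\le\mathbb Ed_{J+1}/(4\theta)$. Property 2 follows from the Poisson identity $s\,\mathbb Ed_{J+1}=\mathbb E[J_1d_J]\le\mathbb E[Jd_J]$.

For property 3, the function $\|\sqrt p-\sqrt q\|^2$ is jointly convex in $(p,q)$. Lemma 4 at $s=0$ thus gives $\|D_{z,0}F\|^2\le4K_0\,c(z,0\mid\omega)$. Restricting to the event $J_1=0$ gives $c(z,t\mid\omega)\ge e^{-t}c(z,0\mid\omega)$, and $4e<11$. □

The constant $K$ does not depend on $R$, so we can choose $R$ with $\kappa\le1+\zeta$. By Lemma 2(c), we then have $\|A\|^2\ge1-\zeta$ once $B_\eta$ is small enough.

**The design.** With $n=(1+\zeta)N$, put $\chi(P)=A(nP)/\|A(nP)\|$.

### 6.2. Energy

The influence function of $P\mapsto A(nP)$ is $n\,\partial_zA$ minus its mean under $P$. Centering does not increase the second moment. By (2) and Lemma 2(a),

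$$\mathcal E(\chi,P)\le\frac{4n\kappa b}{1-\zeta}\le2NB\,\frac{(1+\zeta)^2}{(1-\zeta)^2}\le(2+\eta)NB .$$

### 6.3. Utility

The mechanism is only assumed to be accurate on i.i.d. pools, so we represent our pool as a mixture of these. A geometric variable $J_2$ is $\mathrm{Poisson}(x)$, where $x$ is exponential with mean $\theta/\zeta$. Attach an independent such $x$ to each atom of $\omega_{nP}$, and call the marked process $\xi$. Give an atom the weight $v=s+x$, and let $V$ and $\bar v\ge1$ be as in Lemma 3.

Given $\xi$, the pool $U$ has size $\mathrm{Poisson}(|V|)$, and its records are i.i.d. from $V/|V|$. Let $Y$ be the mechanism's output on this pool. Both $|U|$ and $|V|$ have mean $n\bar v\ge(1+\zeta)N$ and variance at most $CN$. Thus $\Pr[|U|<N]\le C/N$, and

$$\mathbb E\big[|V|\,\mathbf 1_{|U|<N}\big]\le\mathbb E|V|\cdot\frac CN+\sqrt{\mathsf{Var}|V|\cdot\frac CN}\le C .$$

It follows that $\mathbb E[|V|\,e(Y,V/|V|)]\le rn\bar v+C$.

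We apply Lemma 3 to $G(\xi)=\sqrt{\mathbb E[Q_U\mid\xi]}$. Since $\mathbb E[x\mid J_1,J_2]=\theta(J_2+1)$, we have $\mathbb E[s+x\mid J_1,J_2]\le(R+1)(1+J)$. Joint convexity and Lemma 4 then give, for each $z$ and $s$,

$$\mathbb E\big[(s+x)\|D_{z,s,x}G\|^2\big]\le C\,\mathbb E\,c(z,s\mid\omega_{nP}).$$

By (4), $\Gamma\le CB$. Lemma 3 and (7) yield $(1-\zeta)\mathbb Ee(Y,P)\le r+C\,\mathsf{err}$.

Finally, Jensen's inequality gives $\chi_y(P)^2\le\mathbb EF_y^2/(1-\zeta)=\Pr[Y=y]/(1-\zeta)$. The loss of $\chi$ is therefore at most $(r+C\,\mathsf{err})/(1-\zeta)^2$ at every $P$. Hence

$$(1-\eta)\rho\big((2+\eta)NB\big)\le r+C\,\mathsf{err}.$$

Taking the infimum over mechanisms completes the proof of Theorem 1. □

## 7. Model Selection

### 7.1. Problem Setup

We must choose one of $m$ classifiers, such as the models produced by $m$ hyperparameter settings. A record $z\in\{0,1\}^m$ lists the classifiers that err on it. With $\ell_y=\mathbb E_Pz_y$, the loss is $e(y,P)=\ell_y-\min_j\ell_j$. This is proper agnostic learning of a worst-case class of size $m$. The domain has $2^m$ points, while $N$ may be polylogarithmic in $m$.

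**Theorem 3.** *If $m\to\infty$, $B\to0$ and $NB/\ln^2m\to\infty$, then*

$$\mathsf{Opt}(N,B)=(1+o(1))\,\frac{\ln m}{\sqrt{24NB}}.$$

The term $\mathsf{err}$ is negligible in this regime. By Theorem 1, it suffices to prove that $\rho(L)=(1+o(1))\ln m/\sqrt{12L}$ when $m\to\infty$ and $L/\ln^2m\to\infty$.

### 7.2. Optimizing Privatized Selection

The exponential mechanism [9] uses $q^\lambda_y\propto\exp(-\lambda\ell_y)$. Its energy is

$$\lambda^2\,\mathbb E_z\mathsf{Var}_{y\sim q^\lambda}(z_y-\ell_y)\le\lambda^2\sum_yq_y^\lambda\,\mathsf{Var}_P(z_y)\le\lambda^2/4 .$$

Its loss is $-\frac d{d\lambda}\ln Z(\lambda)$, where $Z(\lambda)=\sum_y\exp(-\lambda e(y,P))\in[1,m]$.

Draw $\lambda$ uniformly from $[0,\sqrt{12L}]$, and let $\chi=\sqrt{\mathbb E_\lambda q^\lambda}$. Fisher information is convex, so the energy is at most $\mathbb E\lambda^2/4=L$. The loss integrates to

$$\frac{\ln Z(0)-\ln Z(\sqrt{12L})}{\sqrt{12L}}\le\frac{\ln m}{\sqrt{12L}}.$$

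### 7.3. A Matching Lower Bound

Put $T=(\frac32\ln m)^{2/3}$ and $h=\sqrt{T/(12L)}$, so that $hT\to0$. Let $\pi$ be the probability measure on $[0,T]$ with density proportional to $\exp(-\frac23x^{3/2})$. We claim that every $C^1$ function $\phi$ satisfies

$$\int\phi'^2\,d\pi\ge\int\frac{x-3}4\,\phi^2\,d\pi.\tag{10}$$

Let $u(x)=\frac12\min(x,\sqrt x)$. Pointwise, $\phi'^2\ge(\phi^2)'u-u^2\phi^2$. Integrate the first term by parts. The boundary term vanishes at $0$ and is nonnegative at $T$, so

$$\int\phi'^2\,d\pi\ge\int\big(u\sqrt x-u'-u^2\big)\phi^2\,d\pi .$$

The bracket is at least $(x-1)/4$ for $x>1$, and at least $-1/2$ for $x<1$. This proves (10).

Draw $x\sim\pi^m$. Let $P_x$ have independent coordinates with means $\frac12-hx_j$, so that $e(y,P_x)=h(\max_jx_j-x_y)$. The score of $P_x$ with respect to $x_j$ has variance at most $4h^2/(1-4h^2T^2)$. For any design $\chi$, Cauchy–Schwarz gives

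$$\big(\partial_{x_j}\chi_o(P_x)\big)^2\le\frac{h^2}{1-4h^2T^2}\,\mathcal E(\chi_o,P_x).$$

Suppose $\chi$ has energy at most $L$, and draw $Y$ from $\chi(P_x)$. Apply (10) to each $\chi_o$ in the variable $x_{y(o)}$, integrate over the other variables, and sum over $o$. We obtain

$$\mathbb Ex_Y\le3+\frac{4h^2L}{1-4h^2T^2}=(1+o(1))\frac T3 .$$

For fixed $\delta\in(0,1)$, each $x_j$ exceeds $(1-\delta)T$ with probability at least $m^{-(1-\delta)^{3/2}-o(1)}$. Hence $\mathbb E\max_jx_j=(1-o(1))T$. The average loss is therefore at least

$$(1-o(1))\,\tfrac23hT=(1-o(1))\frac{\ln m}{\sqrt{12L}}.$$

This proves Theorem 3. □

**Remark.** *Tuning a fixed temperature does not reach this optimum. At the uniform distribution, $q^\lambda$ has energy $(1-1/m)\lambda^2/4$, which forces $\lambda\le(2+o(1))\sqrt L$. If one model leads all the others by $(1-\delta)\ln m/(2\sqrt L)$, it is then selected with probability $o(1)$. A fixed temperature thus loses a factor $\sqrt3$ in loss, or a factor $3$ in the energy $L=2NB$.*

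## 8. Related Work

**PAC Privacy.** Xiao and Devadas [1] introduced the framework, and Sridhar, Xiao and Devadas [2] developed practical noise calibration. The idea of optimizing privatized utility, and the question we answer, come from [3]. That work gives efficient algorithms within fixed families, with noise calibrated on the pool.

**Information complexity of learning.** Definition 2 is the Poisson sampling analogue of the conditional mutual information of Steinke and Zakynthinou [8]. Attias et al. [10] bound that quantity for stochastic convex optimization.

The closest quantitative results are those of Feldman, Lyu and Talwar [4]. They study a related measure, the mutual information between an i.i.d. sample and the output. They determine it up to constant factors for mean estimation, selection and PCA. For selection with $n$ samples and error $\alpha$, their bound has order $\ln^2m/(n\alpha^2)$, the same scaling as in Theorem 3. For pool leakage, we obtain the leading constant, an optimal design, and a formula that applies to every bounded problem.

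**Replicability.** Replicable algorithms [11] are connected to private ones by general reductions [12], and they compose with nearly linear sample overhead [13]. Hopkins et al. [5] relate replicable mean estimation to tilings of small surface area. That equivalence is the closest conceptual precedent for Theorem 1. Our designs are smooth partitions of the whole space of distributions, and the correspondence preserves the leading constant.

**Techniques.** Squared eigenfunctions were used to build tilings by Kindler et al. [14] and Alon and Klartag [15]. A sum of squared gradients of a quadratic partition of unity is the error term in the IMS localization formula [16]. Minimizing Fisher information is classical in minimax estimation [17], and (10) is a Hardy-type inequality used in the manner of the van Trees bound [18]. Random record weights go back to the Bayesian bootstrap [19], and geometric numbers of dummy records are a familiar device in differential privacy. To our knowledge, the use of $s^{-2}$ weights to pass between samples and populations with a factor tending to one is new.

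## 9. Conclusions

At small budgets, privacy-conscious design over all algorithms reduces to one variational problem on populations, with energy budget $2NB$. The reduction holds for every bounded learning problem and does not depend on its size. Model selection shows that the optimum can lie outside the family one would ordinarily tune.

Two questions remain open. The first is when the optimal mechanism can be implemented efficiently, since ours averages square roots of probabilities. The second is the exact tradeoff at budgets of constant order, where Proposition 1 leaves constant factors.

## Appendix A. Proof of Proposition 1

*Proof.* For the upper bound, apply Theorem 1 with $\eta=1/2$ and budget $\min(B,B_{1/2})$. This budget is at least a universal constant times $B$, and $\rho$ is nonincreasing.

For the lower bound, take a $B$-PAC-private mechanism with output laws $q_S$ and worst-case loss $r$. Draw a pool of size $\mathrm{Poisson}(2N)$ from $P$. Its two halves $S,S'$ are independent Poisson samples with intensity $NP$. Put $A(P)=\mathbb E\sqrt{q_S}$, which is smooth in $P$.

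The Jensen–Shannon divergence is $\mathsf{JS}(p,q)=\min_Q\frac12(\mathsf{KL}(p\|Q)+\mathsf{KL}(q\|Q))$. It satisfies $\mathsf{JS}(p,q)\ge(\ln2)(1-\langle\sqrt p,\sqrt q\rangle)$ [20]. Choosing $Q=Q_U$ gives

$$B\ge\mathbb E\,\mathsf{JS}(q_S,q_{S'})\ge(\ln2)\big(1-\|A\|^2\big).$$

In particular, $\|A\|^2\ge3/5$.

The variables $(S_z-NP_z)/\sqrt{NP_z}$ with $P_z>0$ are centered and orthonormal. Also $\partial A/\partial P_z=\mathbb E[\sqrt{q_S}\,(S_z-NP_z)]/P_z$. Bessel's inequality gives

$$\sum_zP_z\|\partial A/\partial P_z\|^2\le N(1-\|A\|^2)\le NB/\ln2 .$$

By (2), the design $A/\|A\|$ has energy at most $\frac53\cdot\frac{4NB}{\ln2}\le10NB$. The pool has fewer than $N$ records with probability at most $2/N$. Since $A_y^2\le\mathbb Eq_S(y)$, the loss of this design is at most $\frac53(r+2/N)$. □

## Appendix B. Proof of Theorem 2

*Proof.* Suppose (3) holds, and let $\chi$ be a design with energy at most $L$. Sum (3) over the pairs $(y(o),\chi_o)$. The second integral becomes nonpositive, so the $\pi$-average of the loss is at least $r$.

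Conversely, suppose $\rho(L)\ge r$. Definition 1 implies that each $e(y,\cdot)$ is Lipschitz. In $C(\mathcal P)\times C(\mathcal P)$, consider the convex cone of finite sums of pairs

$$\big((r-e(y,\cdot))\phi^2,\ L\phi^2-\mathcal E(\phi,\cdot)\big).$$

Assume that some sum, built from $(y_1,\phi_1),\dots,(y_k,\phi_k)$, has both components strictly positive. Then $\Phi=(\phi_1,\dots,\phi_k)$ never vanishes. By (2), $\Phi/\|\Phi\|$ is a design with energy at most $L$. By compactness, its worst-case loss is less than $r$, which is a contradiction.

The cone is therefore disjoint from the open convex cone of strictly positive pairs. The Hahn–Banach and Riesz theorems give nonnegative measures $\pi,\pi'$, not both zero, that satisfy (3). If $\pi=0$, then taking $\phi=1$ in (3) forces $\pi'=0$. Hence $\pi\neq0$. □
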